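\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Av}{\mathbb A}
\newcommand{\I}{\mathcal I}
\newcommand{\Nb}{\mathcal N}
\newcommand{\res}{\mathfrak r}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\VI}{\mathrm{VI}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Nearly Tight Bounds on the Communication Rounds for Optimal Generalized Nash Equilibrium Selection in Monotone Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
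We determine, up to logarithmic factors, how many rounds of communication are needed to select an optimal variational equilibrium of a monotone Lipschitz game. We consider $N$ agents on a network of bounded degree, compact primal and dual sets, and a selection function that is a sum of smooth convex local terms. Message size and local computation are unrestricted. We give a randomized algorithm that attains, per agent and in expectation, a residual $\varepsilon$ and a suboptimality $\delta\geq\varepsilon^{4/3}$ in $\varepsilon^{-1}\delta^{-1/4}$ rounds, up to factors logarithmic in $N/\varepsilon$. For separable selection functions, it attains $\delta=0$ in $O(\varepsilon^{-4/3}\log(N/\varepsilon))$ rounds. The exponents are optimal already on a path. For $\delta=\varepsilon$, the answer is thus $\varepsilon^{-5/4}$, against $\varepsilon^{-2}$ for Tikhonov regularization. We also prove that $\varepsilon^{-2}$ cannot be improved if the number of rounds must be independent of $N$, nor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, if the agents must run in polynomial time.
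\end{abstract}

\section{Introduction}
In energy markets, traffic routing and radio networks, self-interested agents interact with their neighbours and compete for shared resources. Such systems are modelled as generalized games, and their operating points as variational generalized Nash equilibria (v-GNEs). A monotone game can have a continuum of v-GNEs, and one would like the agents to reach one that minimizes a system-level \emph{selection function}.

The two main tools for this task are Tikhonov regularization \cite{facchinei14,source} and the hybrid steepest descent method (HSDM) \cite{yamada,tracking}. Benenati, Ananduta and Grammatico \cite{source} showed that the former and an instance of the latter track the same regularized problems. In their simulations, the two methods converge at a similar speed, and lower values of the selection function come with larger equilibrium residuals. The known rates display the same trade-off. In the absence of an error bound, the methods in \cite{samadi,dvurechensky} bound the equilibrium error by $O(k^{-a})$ and the selection error by $O(k^{a-1})$ after $k$ iterations, where $a\in(0,1)$; see \cite{bot} for last-iterate residual bounds under further conditions. Accuracies $\varepsilon$ and $\delta$ thus cost about $1/(\varepsilon\delta)$ iterations, whereas about $1/\varepsilon$ suffice to approximate an arbitrary equilibrium \cite{diakonikolas}. On a network, every iteration requires communication. It is then natural to ask how much of this communication is necessary.

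In this paper, we answer this question in the LOCAL model \cite{linial}, which counts rounds of communication between neighbours and restricts neither the messages nor the local computation. Lower bounds in this model apply to every distributed algorithm, unlike those for first-order methods \cite{kovalev}. We assume bounded degree, compact sets and a selection function made of smooth convex local terms, and we measure errors per agent and in expectation. Our results are the following.
\begin{itemize}
\item Up to logarithmic factors, $\varepsilon^{-1}\delta^{-1/4}$ rounds suffice for $\delta\geq\varepsilon^{4/3}$. If the selection function is separable, $\varepsilon^{-4/3}$ rounds suffice for $\delta=0$ (Theorem \ref{th:upper}). No coordinator is used.
\item These exponents are optimal, even on a path with two scalar decisions per agent (Theorem \ref{th:lower}).
\item For small $\varepsilon\leq\delta$, the order $1/(\varepsilon\delta)$ is necessary if the number of rounds may not depend on the network size. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also necessary for polynomial-time agents (Theorem \ref{th:barrier}). On trees with decisions of bounded dimension, however, our algorithm needs only polynomially many operations (Proposition \ref{prop:tree}).
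\end{itemize}

The algorithm solves a selection problem around each agent and then glues the local solutions. Solving and averaging local problems is an established technique for linear and convex programs \cite{kuhn,dinitz}; see also \cite{rebeschini}. Here, the local equilibrium sets are not convex, so averaging creates a residual. We therefore average only within thin random layers, and we correct the result by a regularized step. The layers are a smoothed version of the partitions by exponential shifts and clocks in \cite{miller,buchbinder}. Our main estimate is a localized form of the classical fact that convex combinations of approximate fixed points of a nonexpansive operator are approximately fixed \cite{bruck}.

\paragraph{Notation} Norms are Euclidean, $\col$ stacks vectors, $\proj$ is the projection and $\mathbf 1_E$ is the indicator of the event $E$. On a graph, $d(i,j)$ is the distance, $\Nb_i$ is the set of neighbours of $i$, and $\bar\Nb_i:=\Nb_i\cup\{i\}$. The letter $C$ denotes constants that depend only on the degree bound $\Delta$ and may change between occurrences.

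\paragraph{Variational inequalities (VIs)} An operator $M$ is monotone on $\Omega$ if $\langle M(x)-M(z),x-z\rangle\geq0$ for all $x,z\in\Omega$. A point $z\in\Omega$ solves $\VI(\Omega,M)$ if $\langle M(z),x-z\rangle\geq0$ for all $x\in\Omega$. If $\Omega$ is a Cartesian product, this inequality holds separately for each block.

\section{Equilibrium selection as a local computation problem}
\label{sec:problem}
The agents $\I=\{1,\dots,N\}$ communicate over a connected undirected graph. Agent $i$ minimizes a differentiable cost $J_i$, convex in its decision $x_i$, over a compact convex set $\mathcal X_i$. The cost depends only on $(x_j)_{j\in\bar\Nb_i}$, and the agents share the constraint $\sum_i(A_ix_i-b_i)\leq0$. As in \cite{yi,source}, each agent holds a multiplier estimate $\lambda_i\geq0$ and an auxiliary variable $\nu_i$. With $\omega_i=\col(x_i,\lambda_i,\nu_i)$, let $M=\col((M_i)_{i\in\I})$, where
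\begin{equation}\label{eq:kkt}
M_i(\omega)=\begin{bmatrix}\nabla_{x_i}J_i(x)+A_i^\top\lambda_i\\ b_i-A_ix_i+\sum_{j\in\Nb_i}(\lambda_i-\lambda_j-\nu_i+\nu_j)\\ \sum_{j\in\Nb_i}(\lambda_i-\lambda_j)\end{bmatrix}.
\end{equation}
This operator is monotone and Lipschitz continuous whenever the pseudogradient $\col((\nabla_{x_i}J_i)_{i\in\I})$ is. Under Slater's condition, the solutions of the associated VI yield the v-GNEs \cite[Thm. 2]{yi}. Without shared constraints, $M$ is the pseudogradient itself.

We work with bounded sets, cf. \cite[Rem. 2]{source}. That is, $(\lambda_i,\nu_i)$ is further restricted to a known box whose interior contains the corresponding part of an optimal equilibrium $\omega^*$. This creates no new solutions: if a normal vector $w$ of the boxes enters the optimality conditions at $\omega$, monotonicity gives $\langle w,\omega-\omega^*\rangle\leq0$, hence $w=0$. Let $\Omega_i$ be the resulting local set and $\Omega=\prod_i\Omega_i$. The selection problem is
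\begin{equation}\label{eq:selection}
\phi^*=\phi(\omega^*)=\min\{\phi(\omega)\mid \omega\text{ solves }\VI(\Omega,M)\}.
\end{equation}
From now on, we use only the following properties.

\begin{assumption}\label{as:sets}
The graph has degree at most $\Delta$. Each $\Omega_i\subset\R^{n_i}$ is nonempty, compact and convex, with diameter at most $1$.
\end{assumption}
\begin{assumption}\label{as:M}
On $\Omega$, the operator $M$ is monotone and $1$-Lipschitz. Each $M_i$ depends only on $(\omega_j)_{j\in\bar\Nb_i}$ and satisfies $\|M_i\|\leq1$.
\end{assumption}
\begin{assumption}\label{as:phi}
We have $\phi=\sum_i\phi_i$, where $\phi_i$ is convex and differentiable and depends only on $(\omega_j)_{j\in\bar\Nb_i}$. On $\Omega$, $\nabla\phi_i$ is $1$-Lipschitz and $\|\nabla\phi_i\|\leq1$.
\end{assumption}

We call $\phi$ \emph{separable} if each $\phi_i$ depends only on $\omega_i$. The unit constants are obtained by rescaling $\omega$, $M$ and $\phi$. All accuracies are relative to these scales, which include the size of the dual boxes and may depend on the network.

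The \emph{data} of agent $i$ are its identifier, its neighbours, $\Omega_i$, $M_i$ and $\phi_i$. All agents know $N$, $\Delta$ and the target accuracies. In each \emph{round}, every agent sends an arbitrary message to each neighbour. After $T$ rounds, agent $i$ outputs $\hat\omega_i\in\Omega_i$. Equivalently, $\hat\omega_i$ is a function of the data and the random choices of the agents within distance $T$ of $i$. As in \cite{source}, we measure the equilibrium error by the residual
\[
\res(\omega):=\omega-\proj_\Omega(\omega-M(\omega)).
\]
\begin{definition}\label{def:sel}
A random point $\hat\omega\in\Omega$ is an $(\varepsilon,\delta)$-selection if
\[
\E\|\res(\hat\omega)\|^2\leq N\varepsilon^2\quad\text{and}\quad\E\,\phi(\hat\omega)\leq\phi^*+N\delta .
\]
\end{definition}
We always take $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. The second requirement is one-sided, as is customary without error bounds \cite{zhang}.

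\section{Distributed selection by gluing local equilibria}
\label{sec:algorithm}
The algorithm has a length scale $\rho$, a layer fraction $\theta\in(0,1/48]$ with $\theta\rho\geq2$, an integer radius $R\geq2$ and a tolerance $\xi\geq0$. We set
\[
\mu:=\frac1{\theta\rho},\qquad \zeta:=Ne^{-R/\rho},\qquad p_a(i):=\frac{e^{-d(a,i)/\rho}}{\sum_{a'\in\I}e^{-d(a',i)/\rho}} .
\]
Let $\tilde p(i)$ be the distribution $p(i)=(p_a(i))_{a\in\I}$ conditioned on $d(a,i)\leq R$. Since the denominator above is at least $1$,
\begin{equation}\label{eq:p}
\sum_{a:\,d(a,i)>R}p_a(i)\leq\zeta,\qquad\|p(i)-\tilde p(i)\|_1\leq2\zeta,\qquad \frac{p_a(i)}{p_a(j)}\leq e^{2/\rho}\quad(j\in\Nb_i).
\end{equation}

\paragraph{Local selections} Each agent fixes a default point $\omega^0_i\in\Omega_i$. For each $a\in\I$, let $y^a\in\Omega$ satisfy $y^a_i=\omega_i^0$ for $d(a,i)>R+1$, and
\begin{subequations}\label{eq:local}
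\begin{align}
&\textstyle\max_{x\in\Omega_i}\langle M_i(y^a),y^a_i-x\rangle\leq\xi\quad\text{whenever }d(a,i)\leq R,\label{eq:localeq}\\
&\textstyle\sum_i\tilde p_a(i)\,\phi_i(y^a)\leq\sum_i\tilde p_a(i)\,(\phi_i(\omega^*)+\xi).\label{eq:localopt}
\end{align}
\end{subequations}
Such a point can be found without knowing $\omega^*$, by minimizing the left-hand side of \eqref{eq:localopt} subject to \eqref{eq:localeq}. Indeed, the feasible set is compact and contains the point that agrees with $\omega^*$ within distance $R+1$ of $a$. This problem involves only data within distance $2R$ of $a$. Ties are broken by a fixed rule, so that all agents compute the same $y^a$.

The next lemma shows that monotonicity almost survives multiplication by slowly varying weights.
\begin{lemma}\label{le:weighted}
Let Assumptions \ref{as:sets}--\ref{as:M} hold and $\kappa\in[0,1]$. Let $W:\I\to(0,\infty)$ satisfy $W(i)\leq e^\kappa W(j)$ for all adjacent $i,j$. Then, for all $x,z\in\Omega$,
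\[
\sum_iW(i)\langle M_i(x)-M_i(z),x_i-z_i\rangle\geq-2\kappa\sum_iW(i)\|x_i-z_i\|^2 .
\]
\end{lemma}

\paragraph{Random layers} Each agent $a$ samples an independent unit-rate Poisson process on $(0,\infty)$, its \emph{clock}. Agent $i$ multiplies the arrival times of clock $a$ by $e^{d(a,i)/\rho}$ and merges the clocks. This gives times $\tau_1<\tau_2<\cdots$ with labels $a_1,a_2,\ldots\in\I$. Define
\[
\sigma_k:=\log(\tau_k/\tau_1),\qquad K:=\max\{k\mid\sigma_k\leq2\theta\}.
\]
The \emph{view} of agent $i$ is the pair $(\ba,\sigma)=((a_k)_{k\leq K},(\sigma_k)_{k\leq K})$. Its \emph{truncated view} is defined in the same way, but uses only the clocks within distance $R$. For $s\in\R^K$, let $\mathsf t(s)$ be the probability vector with entries proportional to
\begin{equation}\label{eq:t}
\max\{0,\;1-(s_k-\textstyle\min_ls_l)/\theta\},\qquad k=1,\dots,K.
\end{equation}
Agent $i$ assigns the weights $\mathsf t(\sigma)$ to its first $K$ arrivals, and zero to all others.

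\begin{lemma}\label{le:clocks}
Let $(\ba,\sigma)$ be the view of agent $i$.
\begin{enumerate}
\item The law of $\sigma$ does not depend on $i$, and $\Pb(K>k)\leq(2\theta)^k$ for all integers $k\geq0$. Given $\sigma$, the labels are independent with law $p(i)$. The same holds for the truncated view, with $\tilde p(i)$ in place of $p(i)$.
\item Any $j\in\Nb_i$ assigns to the same $K$ arrivals the weights $\mathsf t(\sigma+\mathbf e/\rho)$, for some $\mathbf e\in\{-1,0,1\}^K$, and zero to all others. For every such vector $\mathbf e$, $\|\mathsf t(\sigma+\mathbf e/\rho)-\mathsf t(\sigma)\|_1\leq4K\mu\,\mathbf 1_{K\geq2}$.
\end{enumerate}
\end{lemma}

Thus an agent uses a single local selection, except with probability at most $2\theta$.

\paragraph{Mixing and correction} For $\alpha>0$, let $\mathcal J_\alpha(w)$ be the unique solution of $\VI(\Omega,M+\alpha(\mathrm{Id}-w))$. Given labels $\ba\in\I^K$ and a probability vector $t\in\R^K$, define
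\begin{equation}\label{eq:mix}
\begin{aligned}
&y(\ba,t):=\textstyle\sum_kt_k\,y^{a_k},\qquad v(t):=1-\max_kt_k,\qquad\displaystyle\gamma(t):=\frac{\sqrt\theta+v(t)}{4(\Delta+1)},\\
&w(\ba,t):=y(\ba,t)-\gamma(t)\nabla\phi(y(\ba,t)),\qquad z(\ba,t):=\mathcal J_\mu(w(\ba,t)).
\end{aligned}
\end{equation}
The map $y\mapsto z$ is the forward-backward step that links the HSDM to the Tikhonov method in \cite[Sec. IV]{source}. We apply it only once, with the long step size $1/\mu$.

To analyze these points, we freeze $t$ and average over agents and labels. For fixed $K$ and numbers $f_i(\ba)$, let
\[
W_{\ba}(i):=\prod_{k=1}^Kp_{a_k}(i),\qquad\Av[f_i]:=\frac1N\sum_{\ba\in\I^K}\sum_{i\in\I}W_{\ba}(i)f_i(\ba),
\]
so that $\Av[1]=1$. The mixing weights vary over distances of order $\theta\rho$, but $W_{\ba}$ varies only over distances of order $\rho/K$. This separation of scales is what makes the following estimate useful.

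\begin{lemma}\label{le:frozen}
Let Assumptions \ref{as:sets}--\ref{as:phi} hold, let $\alpha\in(0,1]$, and suppose that $\kappa:=2K/\rho\leq\alpha/4$.
\begin{enumerate}
\item Fix $t$ and $\gamma\geq0$. Then $y=y(\ba,t)$ and $z=\mathcal J_\alpha(y-\gamma\nabla\phi(y))$ satisfy
\begin{equation}\label{eq:frozen}
\gamma\,\Av[\langle\nabla_i\phi(y),z_i-y_i\rangle]+\tfrac12\Av[\|z_i-y_i\|^2]\leq\frac{2\kappa v(t)+\xi+\zeta}{\alpha}.
\end{equation}
\item For any $w,w'$, possibly depending on $\ba$, we have $\Av[\|\mathcal J_\alpha(w)_i-\mathcal J_\alpha(w')_i\|^2]\leq4\,\Av[\|w_i-w'_i\|^2]$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Equilibrium selection by random gluing}\label{alg}
\textbf{Communication.} In $3R$ rounds, each agent collects the data, default points and clocks within distance $3R$.

\textbf{Computation. Each agent $i\in\I$:}
\begin{enumerate}
\item Computes its truncated view $(\ba,\sigma)$ and sets $t=\mathsf t(\sigma)$.
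\item Computes $y^{a_1},\dots,y^{a_K}$ in \eqref{eq:local}.
\item \emph{Plain variant:} outputs the $i$-th block of $y(\ba,t)$.\\
\emph{Corrected variant:} simulates $R$ extragradient iterations with step size $1/4$, started at $y(\ba,t)$, for $\VI(\Omega,M+\mu(\mathrm{Id}-w(\ba,t)))$, and outputs the $i$-th block of the last iterate.
\end{enumerate}
\end{algorithm}

The method is summarized in Algorithm \ref{alg}. Its last step needs no further communication: the $i$-th block of the $R$-th iterate depends only on $y^{a_1},\dots,y^{a_K}$ and on data within distance $2R+2\leq3R$ of $i$.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:sets}--\ref{as:phi} hold. The parameters of Algorithm \ref{alg} can be chosen so that:
\begin{enumerate}
\item If $\delta\geq\varepsilon^{4/3}$, the corrected variant returns an $(\varepsilon,\delta)$-selection within
\[
C\,\varepsilon^{-1}\max\Big\{\delta^{-1/4},\sqrt{\log(e/\varepsilon)}\Big\}\log(eN/\varepsilon)\quad\text{rounds.}
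\]
\item If $\phi$ is separable, the plain variant returns an $(\varepsilon,0)$-selection within $C\varepsilon^{-4/3}\log(eN/\varepsilon)$ rounds.
\end{enumerate}
\end{theorem}

\begin{remark}
The leading terms in the proof explain the exponents. Crossing the layers contributes $1/(\theta\rho^2)$ to the mean squared residual, and the nonconvexity of the local equilibrium sets contributes $\theta/\rho$. Balancing the two gives $\rho\sim\varepsilon^{-4/3}$. The correction replaces the second term by a loss $\theta^2$ in the selection function. This allows $\theta\sim\sqrt\delta$ and $\rho\sim\varepsilon^{-1}\delta^{-1/4}$.
\end{remark}

Problem \eqref{eq:local} is nonconvex, and Theorem \ref{th:barrier} below shows that hard local computations cannot be avoided in general. They can be avoided on radial networks with low-dimensional variables.

\begin{proposition}\label{prop:tree}
In Theorem \ref{th:upper}.1, suppose that the graph is a tree and that $n_i\leq\bar n$ for all $i$. For fixed $\Delta$ and $\bar n$, the algorithm can be implemented with an expected number of operations polynomial in $N/\varepsilon$. Here, an operation is an elementary real operation, a random draw, an evaluation of $M_i$, $\phi_i$ or $\nabla\phi_i$, or a projection onto or linear minimization over $\Omega_i$.
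\end{proposition}

The rates in \cite{samadi,dvurechensky} concern the dual gap $\mathrm{Gap}(\omega):=\max_{z\in\Omega}\langle M(z),\omega-z\rangle$. For this measure, averaging as in \cite{kuhn,dinitz} is enough, thanks to Lemma \ref{le:weighted}.

\begin{proposition}\label{prop:gap}
Under Assumptions \ref{as:sets}--\ref{as:phi}, a deterministic algorithm returns, within $C\varepsilon^{-1}\log(eN/\varepsilon)$ rounds, a point $\hat\omega\in\Omega$ with $\mathrm{Gap}(\hat\omega)\leq N\varepsilon$ and $\phi(\hat\omega)\leq\phi^*+N\varepsilon$.
\end{proposition}

\section{Lower bounds and comparison with the Tikhonov method}
\label{sec:lower}
All our lower bounds come from one family of games without shared constraints. Fix integers $n\geq2$ and $m\geq1$, a vector $u^\circ\in\{-1,1\}^m$, a number $\beta\in[n^{-1/2},1]$, and a symmetric matrix $P\in\R^{m\times m}$ whose absolute row sums are at most $1$. Let
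\[
\chi:=1-\tfrac1n,\qquad q:=\tfrac1{4n\beta^2},\qquad h_l(u):=\tfrac12\big(1-u_l(Pu)_l\big)\in[0,1]\quad\text{for }u\in[-1,1]^m .
\]
The agents $(j,l)$, with $0\leq j\leq n$ and $1\leq l\leq m$, are arranged in \emph{levels} indexed by $j$. Agent $(j,l)$ chooses $u_{j,l}\in[-\chi^j,\chi^j]$ and $s_{j,l}\in[0,1]$. With $\tilde u_j:=\chi^{-j}u_j$, the costs are
\begin{equation}\label{eq:hard}
\begin{aligned}
J_{0,l}&=\tfrac12(u_{0,l}-u^\circ_l)^2+\tfrac q2s_{0,l}^2,\\
J_{j,l}&=\tfrac12(u_{j,l}-\chi u_{j-1,l})^2+\tfrac q2\big(s_{j,l}-\beta h_l(\tilde u_{j-1})\big)^2,\qquad j\geq1.
\end{aligned}
\end{equation}
Two agents are neighbours if the cost of one depends on the other. The selection function is $\sum_{j,l}s_{j,l}$. The unique equilibrium has $\tilde u_j=u^\circ$ for all $j$, $s_0^*=0$, and $s^*_j=\beta h(u^\circ)$ for $j\geq1$. Only level $0$ knows $u^\circ$, so distant agents face a continuum of local equilibria. We denote the pseudogradient of \eqref{eq:hard} by $F=(F^u,F^s)$.

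\begin{lemma}\label{le:hard}
After rescaling, the game \eqref{eq:hard} satisfies Assumptions \ref{as:sets}--\ref{as:phi}. So does the game on a path obtained by merging each level into one agent. In both cases, an $(\varepsilon,\delta)$-selection satisfies, in the original variables,
\begin{equation}\label{eq:guarantee}
\E\|F\|^2\leq225\,m(n+1)\varepsilon^2,\qquad\textstyle\E\sum_{j,l}(s_{j,l}-s^*_{j,l})\leq3m(n+1)\delta .
\end{equation}
\end{lemma}

The next two results hold even if the agents know the graph and share their randomness.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n$ be an integer with
\[
2\leq n\leq c_0\min\{\varepsilon^{-4/3},\ \varepsilon^{-1}\delta^{-1/4}\},
\]
where $0^{-1/4}=\infty$, and let $N>n$. On the path with $N$ agents, any algorithm that returns an $(\varepsilon,\delta)$-selection for all games satisfying Assumptions \ref{as:sets}--\ref{as:phi} needs at least $n$ rounds. This holds even if $n_i\leq2$ and $\phi$ is linear and separable.
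\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower} match up to factors logarithmic in $N/\varepsilon$. For comparison, we recall the standard guarantee of Tikhonov regularization. The solution $z$ of $\VI(\Omega,M+\eta\nabla\phi+\alpha(\mathrm{Id}-\omega^0))$ satisfies
\[
\|\res_i(z)\|\leq(\Delta+1)\eta+\alpha,\qquad\eta(\phi(z)-\phi^*)\leq\alpha\langle z-\omega^0,\omega^*-z\rangle\leq\alpha N .
\]
Take $\eta$ of order $\varepsilon$ and $\alpha$ of order $\varepsilon\delta$. The extragradient method then yields an $(\varepsilon,\delta)$-selection in $C(\varepsilon\delta)^{-1}\log(e/(\varepsilon\delta))$ rounds. This number does not depend on $N$, and the local computations are simple. Either of these two features already forces the order $1/(\varepsilon\delta)$.

\begin{theorem}\label{th:barrier}
There is an absolute constant $c_1>0$ such that the following hold for $0<\varepsilon\leq\delta\leq c_1$, $T\leq c_1/(\varepsilon\delta)$, and games satisfying Assumptions \ref{as:sets}--\ref{as:phi} with linear separable $\phi$.
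\begin{enumerate}
\item There is a graph of degree at most $26$ on which no $T$-round algorithm returns an $(\varepsilon,\delta)$-selection for all such games with $n_i=2$.
\item Fix rational $\varepsilon$ and $\delta$. Suppose that a $T$-round algorithm returns an $(\varepsilon,\delta)$-selection for all such games on paths with box constraints, polynomial costs of degree at most four and rational data. If its agents run in randomized time polynomial in the description length of the game, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

The first part shows that the dependence on $N$ cannot be removed from Theorem \ref{th:upper}. It applies to any decentralized form of the Tikhonov method or the HSDM whose number of rounds does not depend on $N$. For such methods, no tuning or acceleration removes the worst-case trade-off between residual and selection value. Table \ref{tab} collects the bounds.

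\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
Setting & Rounds & Upper bound & Lower bound\\\hline
$\delta=\varepsilon$ & $\varepsilon^{-5/4}$ & Thm. \ref{th:upper}.1 & Thm. \ref{th:lower}\\
$\delta=0$, separable $\phi$ & $\varepsilon^{-4/3}$ & Thm. \ref{th:upper}.2 & Thm. \ref{th:lower}\\
$\delta=\varepsilon$, rounds independent of $N$ ($\Delta\geq26$) & $\varepsilon^{-2}$ & Tikhonov & Thm. \ref{th:barrier}.1\\
$\delta=\varepsilon$, polynomial time (if $\mathrm{NP}\not\subseteq\mathrm{BPP}$) & $\varepsilon^{-2}$ & Tikhonov & Thm. \ref{th:barrier}.2
\end{tabular}
\caption{Worst-case number of rounds for an $(\varepsilon,\delta)$-selection, up to logarithmic factors.}
\label{tab}
\end{table}

\section{Conclusion}
In monotone network games with bounded degree, compact sets and smooth convex local selection terms, selecting an equilibrium to expected accuracy $\varepsilon$ takes $\varepsilon^{-5/4}$ rounds with unrestricted messages, up to factors logarithmic in $N/\varepsilon$. Tikhonov regularization uses more communication than this. It is nevertheless nearly optimal among methods whose round count is independent of the network size and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, among polynomial-time methods. The exact logarithmic factors, deterministic residual bounds and the effect of limited bandwidth are left open.

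\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{le:weighted}}
Let $u=x-z$ and $S\subseteq\I$. Denote by $x^S\in\Omega$ the point equal to $x$ on $S$ and to $z$ elsewhere. Let $\partial S$ consist of both endpoints of every edge leaving $S$. By monotonicity, $\sum_{i\in S}\langle M_i(x^S)-M_i(z),u_i\rangle\geq0$. For $i\in S$ we have $M_i(x)=M_i(x^{S\cup\partial S})$, and this equals $M_i(x^S)$ if $i\notin\partial S$. Lipschitz continuity thus gives
\[
\sum_{i\in S}\langle M_i(x)-M_i(z),u_i\rangle\geq-\|u_{\partial S\setminus S}\|\,\|u_{\partial S\cap S}\|\geq-\frac12\sum_{i\in\partial S}\|u_i\|^2 .
\]
Take $S=\{i\mid W(i)>r\}$ and integrate over $r>0$. Agent $i$ belongs to $\partial S$ only if $e^{-\kappa}W(i)\leq r\leq e^\kappa W(i)$. This interval has length at most $4\kappa W(i)$. \qed

\subsection{Proof of Lemma \ref{le:clocks}}
1) The rescaled clock $a$ has rate $e^{-d(a,i)/\rho}$. Hence the merged process is Poisson, with some rate $Z$, and its labels have law $p(i)$ and are independent of each other and of the times. The law of the ratios $(\tau_k/\tau_1)_k$ does not depend on $Z$. Given $\tau_1$, the variable $K-1$ is Poisson with mean $Z\tau_1(e^{2\theta}-1)$, where $Z\tau_1$ is standard exponential. Therefore $\Pb(K>k)=(1-e^{-2\theta})^k\leq(2\theta)^k$. The truncated case is identical.

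2) From $i$ to $j$, the logarithm of the $k$-th time changes by $\mathbf e_k/\rho$, where $\mathbf e_k=d(a_k,j)-d(a_k,i)\in\{-1,0,1\}$. At $j$, an arrival with $\sigma_k>2\theta$ lags behind arrival $1$ by more than $2\theta-2/\rho\geq\theta$, so its weight is zero. Each entry in \eqref{eq:t} changes by at most $2\mu$, and the entries sum to at least $1$. After normalization, the change in $1$-norm is at most $4K\mu$. If $K=1$, both weights equal $1$. \qed

\subsection{Proof of Lemma \ref{le:frozen}}
By \eqref{eq:p}, each $W_{\ba}$ satisfies the hypothesis of Lemma \ref{le:weighted} with $\kappa=2K/\rho$.

1) Testing the $i$-th block of the VI that defines $z$ at $y_i$ gives
\begin{equation}\label{eq:test}
\alpha\gamma\langle\nabla_i\phi(y),z_i-y_i\rangle+\alpha\|z_i-y_i\|^2\leq\sum_kt_k\langle M_i(z),y^{a_k}_i-z_i\rangle .
\end{equation}
The quantity $\langle M_i(y^a),y_i^a-z_i\rangle$ is at most $\xi$ if $d(a,i)\leq R$, and at most $1$ otherwise. We apply Lemma \ref{le:weighted} to $y^{a_k}$ and $z$ for each $\ba$, and use \eqref{eq:p}, to obtain
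\[
\Av[\langle M_i(z),y_i^{a_k}-z_i\rangle]\leq\xi+\zeta+2\kappa\,\Av[\|y_i^{a_k}-z_i\|^2].
\]
If $t_l$ is the largest weight, then $\sum_kt_k\|y_i^{a_k}-y_i\|^2\leq\sum_kt_k\|y_i^{a_k}-y_i^{a_l}\|^2\leq v(t)$. Consequently,
\[
\textstyle\sum_kt_k\|y_i^{a_k}-z_i\|^2\leq\|y_i-z_i\|^2+v(t).
\]
Applying $\Av$ to \eqref{eq:test} and using $2\kappa\leq\alpha/2$ yields \eqref{eq:frozen}.

2) Let $z=\mathcal J_\alpha(w)$ and $z'=\mathcal J_\alpha(w')$. Adding the $i$-th blocks of the two VIs gives
\[
\langle M_i(z)-M_i(z'),z_i-z_i'\rangle+\alpha\|z_i-z_i'\|^2\leq\alpha\langle w_i-w_i',z_i-z_i'\rangle .
\]
Apply $\Av$. By Lemma \ref{le:weighted}, the left-hand side is at least $\frac\alpha2\Av[\|z_i-z_i'\|^2]$, and the Cauchy--Schwarz inequality concludes the proof. \qed

\subsection{Proof of Theorem \ref{th:upper}}
Let $X(\ba,t)$ stand for $y(\ba,t)$ in the plain variant and for $z(\ba,t)$ in the corrected one. It depends only on the unordered list of pairs $(a_k,t_k)$ with $t_k>0$. Let $(\ba^i,\sigma^i)$ be the untruncated view of agent $i$, and set
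\[
X^i:=X(\ba^i,\mathsf t(\sigma^i))\in\Omega,\qquad\bar\omega:=\col((X^i_i)_{i\in\I}).
\]
By Lemma \ref{le:clocks}.1, for bounded measurable functions $f_i$,
\begin{equation}\label{eq:average}
\frac1N\sum_i\E f_i(\ba^i,\sigma^i)=\E_\sigma\,\Av[f_i(\ba,\sigma)].
\end{equation}
Since $\theta\leq1/48$, the same lemma gives
\begin{equation}\label{eq:moments}
\E K\leq2,\qquad\E[3^KK^2\mathbf 1_{K\geq2}]\leq C\theta .
\end{equation}
Call $K$ \emph{small} if $K\leq1/(8\theta)$, that is, if $\kappa=2K/\rho\leq\mu/4$. Let $\pi_\theta$ be the probability that $K$ is not small.

\emph{Step 1: the output is close to $\bar\omega$.} The truncated view of $i$ differs from its view only if one of the $K$ labels is farther than $R$ from $i$. This has probability at most $\zeta\,\E K\leq2\zeta$.

The operator $G=M+\mu(\mathrm{Id}-w)$ is $\mu$-strongly monotone and $2$-Lipschitz. Consider an extragradient step $u=\proj_\Omega(x-G(x)/4)$, $x^+=\proj_\Omega(x-G(u)/4)$, and let $z=\mathcal J_\mu(w)$. The standard estimate (cf. \cite[Sec. 12.1.2]{fp}) is
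\[
\|x^+-z\|^2\leq\|x-z\|^2-\tfrac34\|x-u\|^2-\tfrac12\langle G(u),u-z\rangle .
\]
Since $\langle G(u),u-z\rangle\geq\mu\|u-z\|^2$, the right-hand side is at most $(1-\mu/4)\|x-z\|^2$. After $R$ steps, the squared error is at most $Ne^{-\mu R/4}\leq\zeta$. In both variants, therefore, $\E\|\hat\omega_i-\bar\omega_i\|^2\leq3\zeta$. As $\res$ is $3$-Lipschitz,
\begin{equation}\label{eq:ideal}
\E\|\res(\hat\omega)\|^2\leq2\,\E\|\res(\bar\omega)\|^2+CN\zeta,\qquad\E\,\phi(\hat\omega)\leq\E\,\phi(\bar\omega)+CN\sqrt\zeta .
\end{equation}

\emph{Step 2: disagreement between neighbours.} Let $S_i:=(\sum_{j\in\Nb_i}\|X^j_j-X^i_j\|^2)^{1/2}$. Since $\bar\omega_i=X^i_i$, and $M_i$ and $\phi_i$ are local and $1$-Lipschitz,
\begin{equation}\label{eq:split}
\|\res_i(\bar\omega)\|\leq\|\res_i(X^i)\|+S_i,\qquad\phi_i(\bar\omega)\leq\phi_i(X^i)+S_i .
\end{equation}
For probability vectors $t,t'$, every block of $y(\ba,t)-y(\ba,t')$ has norm at most $\|t-t'\|_1$. By Assumption \ref{as:phi} and \eqref{eq:mix}, every block of $w(\ba,t)-w(\ba,t')$ then has norm at most $C\|t-t'\|_1$. For small $K$, Lemma \ref{le:frozen}.2 shows that, in both variants,
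\begin{equation}\label{eq:stable}
\Av[\|X_i(\ba,t)-X_i(\ba,t')\|^2]\leq C\|t-t'\|_1^2 .
\end{equation}
By Lemma \ref{le:clocks}.2, if agent $i$ has the view $(\ba,\sigma)$, then
\[
S_i^2\leq\sum_{j\in\Nb_i}\ \sum_{\mathbf e\in\{-1,0,1\}^K}\|X_j(\ba,\mathsf t(\sigma+\mathbf e/\rho))-X_j(\ba,\mathsf t(\sigma))\|^2 .
\]
For small $K$, we have $W_{\ba}(i)\leq2W_{\ba}(j)$ for all $j\in\Nb_i$. By \eqref{eq:stable}, the $\Av$-average of the right-hand side is then at most $C3^KK^2\mu^2\mathbf 1_{K\geq2}$. For other $K$, we use $S_i^2\leq\Delta$. Thus \eqref{eq:average} and \eqref{eq:moments} give the first bound in
\begin{equation}\label{eq:ramp}
\frac1N\sum_i\E S_i^2\leq C(\theta\mu^2+\pi_\theta),\qquad\frac1N\sum_i\E S_i\leq C\Big(\frac1\rho+\sqrt{\pi_\theta}\Big).
\end{equation}
The second follows from the Cauchy--Schwarz inequality, since $\Pb(S_i\neq0)\leq2\theta$ and $\theta\mu=1/\rho$.

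\emph{Step 3: residual of the corrected variant.} Fix $\sigma$, let $t=\mathsf t(\sigma)$, and omit the arguments in \eqref{eq:mix}. From $z=\proj_\Omega(z-M(z)-\mu(z-w))$ and $\|\nabla_i\phi\|\leq\Delta+1$, we get
\[
\|\res_i(z)\|\leq\mu\|z_i-w_i\|\leq\mu\big(\|z_i-y_i\|+(\Delta+1)\gamma\big)\leq2\mu .
\]
We use the last bound if $K\geq2$, which has probability at most $2\theta$. If $K=1$, then $v=0$ and $(\Delta+1)\gamma=\sqrt\theta/4$. In this case, \eqref{eq:frozen} and Young's inequality give $\Av[\|z_i-y_i\|^2]\leq\theta/4+4(\xi+\zeta)/\mu$. Combining both cases with \eqref{eq:average}, \eqref{eq:ideal}, \eqref{eq:split} and \eqref{eq:ramp},
\begin{equation}\label{eq:resfinal}
\tfrac1N\E\|\res(\hat\omega)\|^2\leq C(\theta\mu^2+\pi_\theta+\xi+\zeta).
\end{equation}

\emph{Step 4: selection value of the corrected variant.} By convexity, \eqref{eq:p} and \eqref{eq:localopt},
\begin{equation}\label{eq:phiy}
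\Av[\phi_i(y)]\leq\frac1N\sum_a\sum_ip_a(i)\phi_i(y^a)\leq\frac{\phi^*}N+\xi+C\zeta ,
\end{equation}
where we used $|\phi_i(y^a)-\phi_i(\omega^*)|\leq C$ to pass from $p$ to $\tilde p$. By smoothness,
\[
\phi_i(z)-\phi_i(y)\leq\sum_{j\in\bar\Nb_i}\Big(\langle\nabla_j\phi_i(y),z_j-y_j\rangle+\tfrac12\|z_j-y_j\|^2\Big).
\]
Let $K$ be small, so that $|W_{\ba}(i)-W_{\ba}(j)|\leq2\kappa W_{\ba}(j)\leq W_{\ba}(j)$ for $j\in\bar\Nb_i$. We apply $\Av$ and exchange the sums over $i$ and $j$:
\[
\Av[\phi_i(z)-\phi_i(y)]\leq\Av[\langle\nabla_i\phi(y),z_i-y_i\rangle]+(\Delta+1)\Av[\|z_i-y_i\|^2]+2\kappa(\Delta+1).
\]
Since $\Delta+1\leq1/(2\gamma)$, \eqref{eq:frozen} bounds the first two terms by $(2\kappa v+\xi+\zeta)/(\mu\gamma)$. Moreover, $v/\gamma\leq C\,\mathbf 1_{K\geq2}$ and $\kappa/\mu=2K\theta$. Hence
\[
\Av[\phi_i(z)-\phi_i(y)]\leq C\Big(K\theta\,\mathbf 1_{K\geq2}+\frac K\rho+\frac{\xi+\zeta}{\mu\sqrt\theta}\Big).
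\]
If $K$ is not small, this bound holds trivially, because $K\theta>1/8$. Taking expectations and using \eqref{eq:average}--\eqref{eq:split}, \eqref{eq:ramp} and \eqref{eq:phiy},
\begin{equation}\label{eq:phifinal}
\frac{\E\,\phi(\hat\omega)-\phi^*}N\leq C\Big(\theta^2+\frac1\rho+\frac{\xi+\zeta}{\mu\sqrt\theta}+\sqrt{\pi_\theta}+\sqrt\zeta\Big).
\end{equation}

\emph{Step 5: proof of 1).} For a small $c>0$, choose
\[
\theta=c\min\Big\{\sqrt\delta,\frac1{\log(e/\varepsilon)}\Big\},\quad\rho=\frac1{c\varepsilon\sqrt\theta},\quad R=\Big\lceil\rho\log\frac N{c^2\varepsilon^3}\Big\rceil,\quad\xi=c^2\varepsilon^3 .
\]
As $\theta\geq c\varepsilon^2$, we have $\theta\rho\geq c^{-1/2}$, so the parameters are admissible. Furthermore, $\mu\sqrt\theta=c\varepsilon$, $\zeta\leq c^2\varepsilon^3$ and $1/\rho\leq c\varepsilon\delta^{1/4}\leq c\delta$. For small $c$,
\[
\pi_\theta\leq(2\theta)^{\lfloor1/(8\theta)\rfloor}\leq e^{-1/(16\theta)}\leq(\varepsilon/e)^{1/(16c)}\leq c^2\varepsilon^4 .
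\]
Since $\delta\geq\varepsilon^{4/3}$, the right-hand sides of \eqref{eq:resfinal} and \eqref{eq:phifinal} are at most $Cc\varepsilon^2$ and $Cc\delta$, with $C$ independent of $c$. It remains to fix $c$ small in terms of $\Delta$. The number of rounds is $3R$.

\emph{Step 6: proof of 2).} Take $\xi=0$. Separability, convexity, Lemma \ref{le:clocks}.1 for the truncated view, and \eqref{eq:localopt} give
\[
\E\,\phi(\hat\omega)\leq\sum_a\sum_i\tilde p_a(i)\phi_i(y^a)\leq\phi^* .
\]
For the residual, fix $\sigma$ and let $y=y(\ba,\mathsf t(\sigma))$ and $z=\mathcal J_1(y)$. Since $\|\res_i(z)\|\leq\|z_i-y_i\|$ and $\res_i$ is local and $3$-Lipschitz, we have $\|\res_i(y)\|^2\leq16\sum_{j\in\bar\Nb_i}\|z_j-y_j\|^2$. If $K\leq\rho/8$, then \eqref{eq:frozen} with $\alpha=1$ and $\gamma=0$ yields
\[
\Av[\|\res_i(y)\|^2]\leq C\big(\tfrac K\rho\mathbf 1_{K\geq2}+\zeta\big).
\]
For $K>\rho/8$, this follows from $\|\res_i\|\leq1$. As in Step 3, we conclude that
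\[
\tfrac1N\E\|\res(\hat\omega)\|^2\leq C(\theta/\rho+\theta\mu^2+\pi_\theta+\zeta).
\]
Choose $\theta=c\varepsilon^{2/3}$, $\rho=\theta^{-2}$, and $R$ by the formula in Step 5. Then $\theta/\rho=\theta\mu^2=\theta^3$ and $\pi_\theta\leq(2\theta)^3$. The right-hand side is thus at most $\varepsilon^2$ for small $c$. \qed

\subsection{Proof of Proposition \ref{prop:tree}}
Only the arrivals of a clock up to $e^{2\theta}$ times its first one can enter a view, and their expected number is at most $2$. The number of extragradient iterations is polynomial. It remains to solve \eqref{eq:local} with $\xi=c^2\varepsilon^3$.

Projecting a cubic grid around $\omega_i^0$ onto $\Omega_i$ gives a $\xi/(\Delta+2)$-net of $\Omega_i$ with $O(\xi^{-\bar n})$ points. Rounding $\omega^*$ to these nets, within distance $R+1$ of $a$, gives a point that satisfies \eqref{eq:local}, by Assumptions \ref{as:sets}--\ref{as:phi}. It therefore suffices to minimize the left-hand side of \eqref{eq:localopt} over the nets, subject to \eqref{eq:localeq}. Each constraint and each term involves one agent and its neighbours. On a rooted tree, dynamic programming solves this problem with tables indexed by the values of an agent and its parent, in $O(N\xi^{-\bar n(\Delta+1)})$ operations. \qed

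\subsection{Proof of Proposition \ref{prop:gap}}
Take $\xi=0$, $\rho\geq2$ and $\hat\omega_i=\sum_a\tilde p_a(i)y^a_i$, which requires $3R$ rounds. For $z\in\Omega$, \eqref{eq:p}, \eqref{eq:localeq} and Lemma \ref{le:weighted} with $W=p_a$ give
\[
\langle M(z),\hat\omega-z\rangle\leq2N\zeta+\sum_a\sum_ip_a(i)\langle M_i(z),y_i^a-z_i\rangle\leq N(3\zeta+4/\rho).
\]
For adjacent $i,j$, we have $\|\tilde p(i)-\tilde p(j)\|_1\leq4/\rho+4\zeta$. Hence $\phi_i(\hat\omega)\leq\phi_i(\sum_a\tilde p_a(i)y^a)+C(1/\rho+\zeta)$. Convexity and \eqref{eq:localopt} then give $\phi(\hat\omega)\leq\phi^*+CN(1/\rho+\zeta)$. Choose $\rho=1/(c\varepsilon)$ and $R=\lceil\rho\log(N\rho)\rceil$ with $c$ small. \qed

\subsection{Proof of Lemma \ref{le:hard}}
We have $\chi^j\geq1/4$ for $j\leq n$. On the cube, $h$ is $1$-Lipschitz, since $\|Pu\|_\infty\leq1$ and $P$ has spectral norm at most $1$. Let $\mathrm du$, $\mathrm ds$ and $\mathrm dF$ denote differences between two feasible points. Then
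\[
\langle\mathrm dF^u,\mathrm du\rangle\geq\tfrac1n\|\mathrm du\|^2,\qquad\langle\mathrm dF^s,\mathrm ds\rangle\geq q\big(\|\mathrm ds\|^2-4\beta\|\mathrm ds\|\|\mathrm du\|\big)\geq-4q\beta^2\|\mathrm du\|^2 .
\]
As $4q\beta^2=1/n$, $F$ is monotone. It is $5$-Lipschitz, because $\|\mathrm dF^u\|\leq2\|\mathrm du\|$ and $\|\mathrm dF^s\|\leq\|\mathrm ds\|+4\|\mathrm du\|$. The diameter of each local set and the norm of each block of $F$ are at most $\sqrt5$.

Set $\omega=(u,s)/3$, and divide the costs by $45$ and the selection function by $3$. Then $M=F/15$ and the assumptions hold. The point $(u,s)-F(u,s)$ is feasible, since $q,\beta\leq1$. By convexity, so is $\omega-M(\omega)$. Thus $\res=M$, which gives \eqref{eq:guarantee}.

For the merged game, set $\omega=(u,s)/(3\sqrt m)$, and divide the total cost of each level by $45m$ and the selection function by $3m$. Then $N=n+1$ and $\res=M=F/(15\sqrt m)$, and the same conclusions hold. \qed

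\subsection{Proof of Theorem \ref{th:lower}}
Suppose that an algorithm uses $T<n$ rounds. Take $m=1$, $P=1$ and $\beta=\max\{n^{-1/2},\sqrt\delta\}$, so that $h(u)=(1-u^2)/2$ and $s^*=0$. Place $\lfloor N/(n+1)\rfloor$ copies of this game along the path, with independent uniform signs $u^\circ$. Give the remaining agents zero costs and zero selection terms. Expectations below include the signs.

Both $\|F\|^2$ and $\sum_js_j$ are nonnegative in each copy. By Markov's inequality, some copy satisfies
\begin{equation}\label{eq:copy}
\E\|F\|^2\leq Cn\varepsilon^2,\qquad\textstyle\E\sum_js_j\leq Cn\delta .
\end{equation}
In this copy, let $f_j=u^\circ\tilde u_j$ and $f_{-1}=1$, so that $|f_j-f_{j-1}|\leq4|F^u_j|$ for $0\leq j\leq n$. As $T<n$, the output $u_n$ is independent of $u^\circ$. The event $E=\{f_n\leq0\}$ thus has probability at least $1/2$.

Let $Q$ be the number of indices $0\leq j<n$ with $|f_j|\leq1/2$. On $E$, the sequence $(f_j)$ passes from above $1/2$ to at most $0$ within $Q+1$ consecutive steps. Hence $\|F\|^2\geq1/(64(Q+1))$ on $E$. By the Cauchy--Schwarz inequality,
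\begin{equation}\label{eq:cross}
\tfrac14\leq\Pb(E)^2\leq\E\Big[\frac{\mathbf 1_E}{Q+1}\Big]\,\E[Q+1]\leq64\,\E\|F\|^2\,(1+\E Q).
\end{equation}
If $j$ is counted by $Q$, then $h(\tilde u_j)\geq1/4$. In that case, either $s_{j+1}\geq\beta/8$ or $|F^s_{j+1}|\geq q\beta/8=1/(32n\beta)$. Therefore
\[
\textstyle Q\leq\frac8\beta\sum_js_j+(32n\beta)^2\|F\|^2 .
\]
Substituting this bound and \eqref{eq:copy} into \eqref{eq:cross},
\[
1\leq Cn\varepsilon^2\big(1+n\delta/\beta+n^3\beta^2\varepsilon^2\big)\leq C\big(n\varepsilon^2+n^2\varepsilon^2\sqrt\delta+n^3\varepsilon^4+n^4\varepsilon^4\delta\big).
\]
The right-hand side is at most $C(c_0+c_0^2+c_0^3+c_0^4)$, a contradiction for small $c_0$. \qed

\subsection{Proof of Theorem \ref{th:barrier}}
Let $\tau\in(0,1)$ be a small rational constant, and set
\[
c_1=\tau^2/4,\qquad\beta=\delta/\tau,\qquad n=\lceil\tau^2/(\varepsilon\delta)\rceil .
\]
Then $4\leq n\leq2\tau^2/(\varepsilon\delta)$, $T\leq n/4$, $\beta\leq1$ and $n\beta^2\geq\delta/\varepsilon\geq1$. Let $\bar h=\frac1m\sum_lh_l$. Since $s_0=F_0^s/q$ and $s_j=\beta h(\tilde u_{j-1})+F^s_j/q$ for $j\geq1$,
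\[
\sum_{j,l}(s_{j,l}-s_{j,l}^*)=\beta m\sum_{j=0}^{n-1}\big(\bar h(\tilde u_j)-\bar h(u^\circ)\big)+\frac1q\sum_{j,l}F^s_{j,l}.
\]
By \eqref{eq:guarantee} and the Cauchy--Schwarz inequality, an $(\varepsilon,\delta)$-selection satisfies
\[
\frac1n\sum_{j=0}^{n-1}\E\big[\bar h(\tilde u_j)-\bar h(u^\circ)\big]\leq\frac{6\delta}\beta+120\,n\beta\varepsilon\leq246\,\tau .
\]
Suppose that $u^\circ$ minimizes $\bar h$ over the cube. Then all terms are nonnegative, and at least $n/2$ of them have $j>T$. Hence
\begin{equation}\label{eq:far}
\E\big[\bar h(\tilde u_j)-\bar h(u^\circ)\big]\leq500\,\tau\quad\text{for some }T<j<n.
\end{equation}
This also holds for a random instance, with the expectation including the instance. The outputs at levels $j>T$ do not depend on the data of level $0$.

1) Regular graphs of any given degree and arbitrarily large girth exist \cite{erdos}. Let $H$ be a connected $12$-regular graph with girth larger than $2T+4$, and let $m$ be its number of vertices. Given signs $\epsilon_{ll'}$ on its $6m$ edges, let $P_{ll'}=\epsilon_{ll'}/12$ on the edges and $P_{ll'}=0$ elsewhere. The communication graph is connected, has degree at most $26$, and does not depend on the signs. Moreover,
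\[
\bar h(u)=\frac12-\frac12\cdot\frac1{6m}\sum_{\{l,l'\}\in H}\epsilon_{ll'}u_lu_{l'} .
\]
Draw $u^\circ$ uniformly and set $\epsilon_{ll'}=u^\circ_lu^\circ_{l'}$. Then $\bar h(u^\circ)=0$, so \eqref{eq:far} gives $\E\,\bar h(\tilde u_j)\leq500\tau$ for some $j>T$.

For an edge $\{l,l'\}$, the outputs of $(j,l)$ and $(j,l')$ depend on the instance only through the signs of the edges incident to vertices within distance $T$ of $\{l,l'\}$. These edges form a tree, so their signs are independent and uniform. Consequently, $\E\,\bar h(\tilde u_j)$ is unchanged if \emph{all} edge signs are drawn independently and uniformly.

For such signs, the edge average is a multilinear function of $u$, so its maximum over the cube is attained at one of the $2^m$ vertices. By the sub-Gaussian maximal inequality, the expected maximum is at most $\sqrt{2m\log2/(6m)}<1/2$. Thus $\E\,\bar h(\tilde u_j)>1/4$, a contradiction for $\tau\leq1/2000$.

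2) We use the following fact \cite{alimonti}: for some $\tau_0>0$, it is NP-hard to approximate the maximum cut of a $3$-regular graph within a factor $1-\tau_0$.

Let $H$ be a $3$-regular graph with $m$ vertices. By taking disjoint copies, we may assume that $m$ is a square, so that the rescaling in Lemma \ref{le:hard} is rational. Let $P$ be $-1/3$ times the adjacency matrix, and consider the merged game. Its description has length polynomial in $m$. If each $u_l$ is rounded independently to a sign with mean $u_l$, the expected fraction of uncut edges is $\bar h(u)$. In particular, a maximum cut minimizes $\bar h$, and \eqref{eq:far} holds when $u^\circ$ is a maximum cut.

The law of the outputs at levels $j>T$ does not depend on $u^\circ$. We can thus sample them in polynomial time, by simulating the algorithm with $u^\circ=(1,\dots,1)$. Round $\tilde u_j$ for each $j>T$ and keep the best cut. By \eqref{eq:far} and Markov's inequality, with probability at least $1/2$ it falls short of the maximum by at most a fraction $1000\tau$ of the edges. A maximum cut contains at least half of the edges, so this is an approximation within the factor $1-2000\tau$. For $\tau\leq\tau_0/2000$, repeating the procedure shows that $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

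\end{document}
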